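# Holdout Size for Learned Text Outcomes in Synthetic Control: The Optimal Exponent for Hölder Summaries and the Exact Constant for Binned Summaries

Claude

*Autonomous unpublished manuscript*

## Abstract

When an aspect of text is discovered by a black box that reads the documents, inference on its treatment effect usually relies on sample splitting. In the distributional synthetic control model of Venugopal (2026), withholding a fraction $\pi$ of the documents multiplies the asymptotic variance by $1/\pi$. Working in that model, with at least $K$ documents per cell, I allow the split to depend on the documents and on secret randomization. For arbitrary bounded summaries, I obtain conditional asymptotic normality with the factor $1/\pi$ applied only to variation within the bins of a chosen partition. For $\beta$-Hölder summaries of an embedding in $[0,1]^p$, with $\beta\le1$, a holdout of order $K^{\max\{1/2,\,1-2\beta/p\}}$ per post-treatment cell, up to logarithms, gives the same variance as pre-specifying the summary. When $\beta<p/2$ and the embeddings are dense in the cube, no smaller exponent permits even root-$K$ estimation in the worst case. Finally, consider summaries in $[-1,1]$ that are constant on $d$ bins of small mass, a known counterfactual, and $n$ treated documents, with $1\ll d\ll n$. With $m\asymp\sqrt{nd}$ documents withheld, the minimax asymptotic variance over all splits and estimators is $1+C_*nd/m^2$, where $C_*=7.574\ldots$ is determined by the first zero of the Airy function.

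## 1 Introduction

Researchers who study text often do not know in advance which aspect of it a policy will change. A growing literature lets a person or a language model read some documents and propose an aspect, and then estimates the effect on that aspect from the remaining documents.[1] Venugopal (2026) develops this approach for synthetic control. His Theorem 2 gives a normal limit with variance $V(g)$ for a pre-specified summary function $g$. His Theorem 4 covers a learned summary $\widehat g$, conditional on the data used to learn it, with variance $V(\widehat g)/\pi$, where $\pi$ is the fraction withheld. Root-$K$ inference by this route needs a constant fraction of the sample, and showing the algorithm more documents widens the confidence interval.

In this paper, I ask how much of this cost is necessary. The algorithm remains a black box that reads real, unedited documents. I change only the rule that decides which documents it sees, and the estimator.[2]

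The first result improves Theorem 4 without further restricting the algorithm. Documents are sorted into bins, and each bin is withheld at its own secret random rate. Weight estimation and variation between bins then contribute their full-sample variances. Only variation within bins is inflated (Theorem 1).[3]

The second result identifies the smallest holdout for smooth summaries. Suppose that $\widehat g$ is a $\beta$-Hölder function of an embedding in $[0,1]^p$, with $\beta\le 1$, and put
$$\gamma=\max\{1/2,\;1-2\beta/p\}.$$
Withholding $n^\gamma(\log n)^{20}$ documents from each cell of size $n$ gives conditional normality with variance $V(\widehat g)$. Conversely, if $\beta<p/2$ and the embeddings are dense, withholding $o(n^\gamma)$ treated documents rules out root-$n$ estimation in the worst case (Theorem 2). The optimal exponent is reached by perturbing a few secret bins at each resolution, measuring the algorithm's response there, and extrapolating to the other bins.[4]

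The third result gives an exact constant. For summaries in $[-1,1]$ that are constant on $d$ bins, with $1\ll d\ll n$, the transition occurs at $m\asymp\sqrt{nd}$ withheld documents. If the counterfactual is known and no bin has mass above $d^{-1/2}$, the minimax variance there is $1+C_*nd/m^2$ (Theorem 3).[5] The variance of sample splitting diverges in this regime.

All results are asymptotic. Like the results they build on, they are pointwise in the pre-treatment distributions.[6] The lower bounds take the worst case over pairs of a distribution and an algorithm, and they assume that the algorithm cannot be inspected or rerun.

Section 2 sets out the model and the benchmark. Section 3 treats arbitrary bounded summaries, Section 4 smooth summaries, and Section 5 binned summaries. Section 6 concludes. Proofs are in the appendices.

[1] See Egami et al. (2022) and Modarressi, Spiess, and Venugopal (2025). Sample splitting goes back at least to Cox (1975). The panel model extends Abadie, Diamond, and Hainmueller (2010) and Gunsilius (2023).

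[2] Data carving improves on splitting but uses the selection event (Fithian, Sun, and Taylor, 2014). The closest methods are randomized response, data fission, and data thinning (Tian and Taylor, 2018; Rasines and Young, 2023; Leiner et al., 2025; Neufeld et al., 2024), and score thinning for penalized M-estimators (Perry, Panigrahi, and Witten, 2026). Their guarantees rest on a parametric family or on the form of the selection rule. Banerjee (2026) bounds the coverage lost to information leaked by a black box. Neufeld, Perry, and Witten (2026) survey the area.

[3] This construction combines known ideas. Hiding a result by secretly adding or removing events is used in blind analysis in physics (Klein and Roodman, 2005). The correction for the secret noise plays the same role as in Rasines and Young (2023), and its analysis uses the integration by parts of Stein (1981). The within-bin term is an augmented inverse-probability estimator (Robins, Rotnitzky, and Zhao, 1994).

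[4] The extrapolation uses polynomial approximation in a Poisson model, a tool from functional estimation (Jiao et al., 2015; Wu and Yang, 2016). The lower bounds belong to adaptive data analysis (Dwork et al., 2015). As in Wang, Lei, and Fienberg (2016), the worst-case algorithm may know the population. Queries that are only weakly correlated with the sampling error are used by Elder (2016).

[5] The underlying variational problem and its Airy solution are known from optical phase estimation (Bandilla, Paul, and Ritze, 1991). Farokhi and Sandberg (2019) study constrained noise of least Fisher information. The contribution here is that the value of this problem is the minimax cost of discovery over all splits and estimators.

[6] Boundary or non-unique weights are a separate issue; see Canen and Song (2025) and Liu (2025).

## 2 Setting & Benchmark

### 2.1 Setting

There are $N$ units and $T$ periods, both fixed. Only unit $N$ in period $T$ is treated. Cell $(i,t)$ contains $K_{it}$ documents $x_{itk}$ from a distribution $F_{it}$ on a measurable space $\mathcal X$. A measurable embedding $\mathcal E:\mathcal X\to\mathbb R^p$ is given.

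Write $Fg=\int g\,dF$. Let $P_1=F_{NT}$, and let $P_0$ be its untreated counterfactual. The effect on a summary $g$ is $\tau_g=P_1g-P_0g$. Put $K=\min_{i,t}K_{it}$ and $K^{\rm pre}=\min_{i,t<T}K_{it}$. Limits are taken as $K\to\infty$.

The following assumption collects Assumptions DS, k-Reg, CS, IDT and BSG of Venugopal (2026).

**Assumption SC** (Synthetic control model)**.**

1. *Documents are iid within cells and independent across cells.*
2. *The kernel on embeddings is fixed, measurable, bounded, positive definite and characteristic, with a separable RKHS.*
3. *For some $w^0$ in the simplex, $F_{Nt}=\sum_{i<N}w_i^0F_{it}$ for all $t<T$, and $P_0=\sum_{i<N}w^0_iF_{iT}$.*
4. *The donors' pre-treatment trajectories of kernel means are affinely independent.*
5. *The ratios $K_{it}/K^{\rm pre}$ for $t<T$, and $K_{iT}/K$, have finite limits.*

The pre-treatment distributions are fixed. We allow the post-treatment distributions to change with $K$.

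### 2.2 Existing Results

Let $\widehat w$ be the two-stage estimator of Venugopal (2026), computed on **all** pre-treatment documents. It minimizes the pooled squared maximum mean discrepancy over the simplex, drops the donors whose weights fall below a cutoff, and refits. The cutoff vanishes more slowly than $(K^{\rm pre})^{-1/2}$.

We use three facts from that paper (Proposition 6, Lemma 11, the proof of Theorem 1, and Corollary 1). First, under Assumption SC,
$$\widehat w-w^0=\sum_{t<T}\sum_{i=1}^N\frac1{K_{it}}\sum_k\varphi_{it}(x_{itk})+o_p\big((K^{\rm pre})^{-1/2}\big),\tag{1}$$
where each $\varphi_{it}$ is a fixed, bounded, mean-zero function of the embedding. Second, $\Sigma=\lim\sum_{i,t<T}(K^{\rm pre}/K_{it})\operatorname{Var}(\varphi_{it})$ has a consistent estimator $\widehat\Sigma$. Third, if $w_i^0=0$, then $\widehat w_i=0$ with probability tending to one.

Set $a_N=1$ and $a_i=-w_i^0$ for $i<N$. Let $\sigma_i^2(g)=\operatorname{Var}_{F_{iT}}(g)$ and $\mu(g)=(F_{iT}g)_{i<N}$, and define
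$$V(g)=\sum_{i=1}^Na_i^2\frac K{K_{iT}}\sigma_i^2(g)+\frac K{K^{\rm pre}}\,\mu(g)^\top\Sigma\,\mu(g).$$
On the $\sqrt K$ scale, the variance in Theorem 2 of Venugopal (2026) is asymptotically $V(g)$. The variance in Theorem 4 is asymptotically $V(\widehat g)/\pi$.

### 2.3 Designs and Algorithms

A *design* selects a subset of each cell, called its *discovery fold*. It may be randomized and may depend on the documents. All other documents are *withheld*.

**Assumption SG** (Summary generation)**.** *The summary $\widehat g:\mathcal X\to[-1,1]$ is a jointly measurable function of the discovery folds and of auxiliary randomness independent of the data and the design. Each fold is supplied as an unordered collection labeled by its cell.*

The bound of one is a normalization. The algorithm may fit its own weights on the discovery folds, but it is not shown $\widehat w$. An *estimator* may use all documents, the randomization of the design, and the function $\widehat g$. It has no other access to the algorithm.

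Let $\mathcal J_K$ be the sigma-field generated by the algorithm's inputs. A statistic $Y_K$ converges to $Y$ in distribution *conditional on $\mathcal J_K$* if $\mathbb E[h(Y_K)\mid\mathcal J_K]\to_p\mathbb Eh(Y)$ for every bounded continuous $h$.

## 3 Estimation & Inference for Bounded Summaries

### 3.1 Masked Splitting

Consider a cell with $n$ documents. Fix in advance a partition of $\mathcal X$ into $d$ bins, a target holdout size $m<n$, and an integer $r$. Put
$$\nu=n-2r,\qquad\theta_0=-\log(1-m/n),\qquad\eta=r/n,\qquad f(z)=30z^2(1-z)^2\ \text{ on }(0,1).$$
The *masked split* runs independently in each cell.

1. Set aside the first $r$ documents as a *calibration fold*.
2. Draw $L\sim\text{Poisson}(\nu)$. The next $\min\{L,n-r\}$ documents form the *working sample*. Let $W_j$ be its count in bin $j$.
3. Draw secret $Z_1,\dots,Z_d$ iid from $f$. Put $\theta_j=\theta_0+\eta Z_j$ and $Q_j=1-e^{-\theta_j}$.
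4. Independently *mask* each working document in bin $j$ with probability $Q_j$. The unmasked working documents form the discovery fold.

**Assumption MS** (Masked splitting)**.** *In every cell, $\sqrt{nd}=o(r)$ and $r=o(m)$. In each pre-treatment cell, the partitions are nested as $K$ grows and generate a sigma-field for which $\mathcal E$ is measurable.*

The number of documents withheld is then $m(1+o_p(1))$. Given the rates and its size, the discovery fold is iid from a distribution whose density relative to the cell's distribution lies in $[e^{-r/n},e^{r/n}]$. This tilt vanishes, but it is larger than sampling noise and can obscure effects of order $r/n$ during discovery.

Let $c_0$ be the calibration mean of $g$. Let $c_j$ be its calibration mean in bin $j$, with $c_j=c_0$ if that bin has no calibration document. Write $c(x)$ and $Q(x)$ for the values at the bin of $x$. Our estimate of the cell mean is
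$$\widehat\mu(g)=c_0+\frac1\nu\Bigg[\sum_j(c_j-c_0)(W_j+S_j)+\sum_{x\text{ masked}}\frac{g(x)-c(x)}{Q(x)}\Bigg],\qquad S_j=-\frac{f'(Z_j)}{\eta f(Z_j)}.\tag{2}$$
The counts $W_j$ reuse the documents that the algorithm has read. The algorithm cannot tell whether a low count reflects sampling error or a high secret rate, and $S_j$ removes the conditional bias that remains.

Let $\widehat\mu_i$ denote (2) in cell $(i,T)$. With $\widehat a_N=1$ and $\widehat a_i=-\widehat w_i$ for $i<N$, set $\widehat\tau_g=\sum_i\widehat a_i\widehat\mu_i(g)$.

### 3.2 Conditional Inference

Let $s_i^2(g)=\mathbb E_{F_{iT}}\operatorname{Var}(g\mid\text{bin})$, and let $m_i$ be the target holdout in cell $(i,T)$. Define
$$\Omega(g)=V(g)+\sum_{i=1}^Na_i^2\Big(\frac K{m_i}-\frac K{K_{iT}}\Big)s_i^2(g).$$
The estimator $\widehat\Omega(g)$ replaces $a_i$, $\mu$ and $\Sigma$ by their estimates. It replaces $\sigma_i^2$ by the calibration variance and $s_i^2$ by $\widehat s_i^2=\nu^{-1}\sum_{x\text{ masked}}(g-c)^2(x)/Q(x)$.

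**Theorem 1** (Inference for bounded learned summaries)**.** *Suppose Assumptions SC, SG and MS hold. Then $\widehat\tau_{\widehat g}-\tau_{\widehat g}=O_p\big(\sqrt{(1+\Omega(\widehat g))/K}\big)$. If also $V(\widehat g)^{-1}=O_p(1)$, then $\widehat\Omega(\widehat g)/\Omega(\widehat g)\to_p1$ and, conditional on $\mathcal J_K$,*
$$\frac{\sqrt K(\widehat\tau_{\widehat g}-\tau_{\widehat g})}{\sqrt{\Omega(\widehat g)}}\xrightarrow{d}\mathcal N(0,1).$$

**Corollary 1** (Comparison with sample splitting)**.** *Take $m=\lceil\pi n\rceil$ in every cell, for a fixed $\pi\in(0,1)$. Then, uniformly over $|g|\le1$,*
$$\frac{V(g)}\pi-\Omega(g)=\Big(\frac1\pi-1\Big)\Bigg[\sum_ia_i^2\frac K{K_{iT}}\big(\sigma_i^2(g)-s_i^2(g)\big)+\frac K{K^{\rm pre}}\mu(g)^\top\Sigma\mu(g)\Bigg]+o(1),$$
*and the bracket is nonnegative. Suppose further that $\mathcal X$ is countable, the post-treatment distributions are fixed, and the partitions eventually separate any two documents. Then $\Omega(g)-V(g)\to0$ uniformly over $|g|\le1$.*

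A countable document space with fixed distributions is the setting of Venugopal (2026). There, the factor $1/\pi$ therefore disappears entirely. That convergence can be arbitrarily slow, however. The next two sections give statements that are uniform over the post-treatment distributions.

## 4 Holdout Size for Smooth Summaries

Suppose $\mathcal E$ takes values in $[0,1]^p$. For $\beta\in(0,1]$, let
$$\mathcal G_\beta=\big\{h\circ\mathcal E:\ |h|\le1,\ |h(b)-h(b')|\le\|b-b'\|_\infty^\beta\big\}.$$
With $d$ cubes as bins, $s_i^2(g)\lesssim d^{-2\beta/p}$. Theorem 1 then gives the variance $V(\widehat g)$ once $m\gg n^{(p+2\beta)/(p+4\beta)}$. This exponent is not optimal.

**Theorem 2** (Optimal holdout exponent)**.** *Suppose Assumption SC holds and $\mathcal E$ takes values in $[0,1]^p$. Let $\beta\in(0,1]$ and $\gamma=\max\{1/2,1-2\beta/p\}$.*

*(a) There are a design withholding at most $K_{it}^\gamma(\log K_{it})^{20}$ documents from each cell, and an estimator $\widetilde\tau$, with the following property. For every algorithm satisfying Assumption SG with outputs in $\mathcal G_\beta$, we have $\widetilde\tau-\tau_{\widehat g}=O_p(K^{-1/2})$. If also $V(\widehat g)^{-1}=O_p(1)$, then $V(\widehat g)$ has a ratio-consistent estimator and, conditional on $\mathcal J_K$,*
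$$\frac{\sqrt K(\widetilde\tau-\tau_{\widehat g})}{\sqrt{V(\widehat g)}}\xrightarrow{d}\mathcal N(0,1).$$

*(b) Suppose $\beta<p/2$ and the range of $\mathcal E$ is dense in $[0,1]^p$. Fix all distributions other than $P_1$. Consider any designs that withhold at most $m=o(K^\gamma)$ documents from cell $(N,T)$, and any estimators $\widetilde\tau$. Then there are sequences of distributions $P_1$, of algorithms satisfying Assumption SG with outputs in $\mathcal G_\beta$, and of numbers $x_K\to\infty$ such that*
$$\liminf\Pr\big(\sqrt K|\widetilde\tau-\tau_{\widehat g}|\ge x_K\big)\ge1/3.$$

Part (a) uses knowledge of $\beta$, but it requires no density or other regularity of the post-treatment distributions. The power of the logarithm is not optimized.

The design decomposes $\widehat g$ across resolutions. At fine resolutions there are too many bins to hide all their counts, so it masks only a sparse random set of them, each by less than its sampling noise. The expected score of a bin is an entire function of that bin's masking rate, whatever the algorithm does. The selection bias is a derivative of this function, and it can be estimated almost without bias by polynomial extrapolation. Appendix B gives the construction.

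## 5 Exact Minimax Variance for Binned Summaries

We now isolate the treated cell. Suppose $P_0$ is known, and put $n=K_{NT}$. Fix a partition into $d$ nonempty bins. Define
$$\mathcal R_n(x)=\inf\ \sup\ \Pr\big(\sqrt n\,|\widetilde\tau-\tau_{\widehat g}|>x\big).$$
The infimum is over all estimators and all designs that withhold at most $m$ documents from this cell. The supremum is over all $P_1$ whose bin masses are at most $d^{-1/2}$, and all algorithms satisfying Assumption SG whose outputs are constant on bins.

Let $-\zeta=-2.3381\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and set
$$C_*=\frac{16\zeta^3}{27}=7.574\ldots$$

**Theorem 3** (Exact cost of discovery)**.** *Suppose $d\to\infty$, $n/d\to\infty$ and $m/\sqrt{nd}\to M\in(0,\infty)$. Then, for every $x>0$,*
$$\mathcal R_n(x)\longrightarrow\Pr\Big(\big|\mathcal N(0,\,1+C_*/M^2)\big|>x\Big).$$
*The limit is attained by a masked split in which the $Z_j$ have density proportional to $\mathrm{Ai}(2\zeta z/3-\zeta)^2$ on $z>0$.*

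The lower bound does not require the estimator to be unbiased, linear or conditionally valid. It also applies when $P_0$ must be estimated. For scale, at $n=10^6$, $d=100$ and $m=10^5$ the limit formula gives a variance of $1.08$, while sample splitting gives $n/m=10$.

Since $\mathcal R_n(x)$ is nonincreasing in $m$, it tends to one whenever $m=o(\sqrt{nd})$. If $\mathcal X$ admits arbitrarily large partitions and $m=o(n)$, we can choose $d\to\infty$ with $m^2/n\ll d\ll n$. A vanishing holdout fraction therefore cannot give root-$n$ estimation uniformly over all distributions and all bounded summaries. Some restriction, such as the smoothness in Theorem 2, is necessary.

## 6 Conclusion

In the synthetic control model studied here, the factor $1/\pi$ is not an inherent cost of letting a black box read documents. For bounded summaries it can be confined to variation within bins. For Hölder summaries it can be removed with a vanishing holdout fraction, whose exponent is optimal under the conditions of Theorem 2(b). For binned summaries, Theorem 3 gives the exact tradeoff at the transition. The logarithmic gap in Theorem 2 and performance in small cells remain open.

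## A Proofs for Section 3

### A.1 Notation

In all upper-bound proofs we let the working sample have size $L$, appending fictitious iid documents if needed. This changes the experiment only on an event of probability at most $n/r^2\to0$.

Changes on events of vanishing probability also preserve conditional limits. Indeed, for bounded $Y$, we have $\mathbb E|\mathbb E[Y\mid\mathcal J_K]|=\sup_\xi|\mathbb E[\xi Y]|$, where $\xi$ ranges over functions of the algorithm's inputs with $|\xi|\le1$.

In a cell with distribution $F$, the working sample is now a Poisson process with intensity $\nu F$. Given the rates, the masked and unmasked documents are independent Poisson processes. Let $\lambda_j=\nu F(\text{bin }j)$, and let $R_j$ be the unmasked count in bin $j$.

Let $\mathcal J$ be generated by the unmasked documents and by any variables independent of this cell's working sample and masking. We may thus include the calibration folds and the other cells' discovery folds.

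Call a density $f$ *admissible* if:

- it is positive, $C^2$ and log-concave on an interval $(0,\bar z)$, with $\bar z\le\infty$, and vanishes elsewhere;
- $f$ and $f'$ tend to zero at both ends of that interval;
- $I(f)=\int f'^2/f<\infty$.

Then $T_j=-(\log f)''(Z_j)\ge0$ has mean $I(f)$. Also $\mathbb ES_j=0$ and $\mathbb ES_j^2=I(f)/\eta^2$. The density in Section 3.1 is admissible, with $I(f)=40$.

For bounded $\mathcal J$-measurable functions $u$ and $c$, with $c$ constant on bins, define
$$U(u,c)=\sum_jc_j(W_j+S_j)+\sum_{x\text{ masked}}\frac{(u-c)(x)}{Q(x)}-\nu Fu.$$
With $h=c+(u-c)/Q$, we can write $U=U_1+U_2$, where
$$U_1=\sum_jc_j\big(R_j-\lambda_je^{-\theta_j}+S_j\big),\qquad U_2=\sum_{x\text{ masked}}h(x)-\nu F(Qh).$$
Finally, put $\Gamma_1=\sum_jc_j^2(\lambda_je^{-\theta_j}+T_j/\eta^2)$ and $\Gamma_2=\nu F(Qh^2)$.

### A.2 Useful Lemmas

**Lemma 1** (Conditional characteristic functions)**.** *Let $f$ be admissible, $\theta_0\ge0$ and $\eta>0$. For $\mathcal J$-measurable $t$ and $v\ge0$,*
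$$\big|\mathbb E[e^{\mathrm itU_1}\mid\mathcal J]-e^{-t^2v/2}\big|\le\tfrac12t^2\,\mathbb E\big[|\Gamma_1-v|\mid\mathcal J\big],$$
$$\big|\mathbb E[e^{\mathrm itU_2}\mid\mathcal J,Z]-e^{-t^2\Gamma_2/2}\big|\le\tfrac16|t|^3\|h\|_\infty\Gamma_2.$$

*Proof.* Given $\mathcal J$, the $\theta_j$ are independent, with densities proportional to
$$f\big((\theta-\theta_0)/\eta\big)\exp(-R_j\theta-\lambda_je^{-\theta}).$$
The negative logarithmic derivative of this density is $Y_j=R_j-\lambda_je^{-\theta_j}+S_j$. The derivative of $Y_j$ is $Y_j'=\lambda_je^{-\theta_j}+T_j/\eta^2$. Both are integrable, and the density vanishes at the ends of its support. Integration by parts gives
$$\mathbb E[Y_je^{\mathrm itU_1}\mid\mathcal J]=\mathrm itc_j\,\mathbb E[Y_j'e^{\mathrm itU_1}\mid\mathcal J].$$
Hence $\phi(t)=\mathbb E[e^{\mathrm itU_1}\mid\mathcal J]$ satisfies $\phi'(t)+tv\phi(t)=-t\,\mathbb E[(\Gamma_1-v)e^{\mathrm itU_1}\mid\mathcal J]$. Multiplying by $e^{t^2v/2}$ and integrating from zero gives the first bound.

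Given $(\mathcal J,Z)$, the variable $U_2$ is a compensated Poisson sum. Its characteristic function is $\exp\{\nu F[Q(e^{\mathrm ith}-1-\mathrm ith)]\}$. The exponent has nonpositive real part and lies within $|t|^3\|h\|_\infty\Gamma_2/6$ of $-t^2\Gamma_2/2$. The exponential is 1-Lipschitz on the left half-plane, which gives the second bound. □

**Lemma 2** (Normal approximation in one cell)**.** *Consider the masked split of Section 3.1 with $\sqrt{nd}=o(r)$ and $r=o(m)$. Let $u$ and $c$ be uniformly bounded, and put $v=Fu^2+(n/m-1)F(u-c)^2$. For $\mathcal J$-measurable $t$ with $t^2(1+v)=O_p(1)$,*
$$\mathbb E[e^{\mathrm itU/\sqrt n}\mid\mathcal J]-e^{-t^2v/2}\to_p0.$$
*Moreover, $U=O_p(\sqrt{n(1+v)})$. The distribution $F$ may change with $n$.*

*Proof.* Put $\pi=m/n$. We have $0\le Q_j-\pi\le\eta$ and $\eta/\pi=r/m\to0$. Split $v=v_1+v_2$, where
$$v_1=(1-\pi)Fc^2,\qquad v_2=\pi F\big(c+(u-c)/\pi\big)^2.$$
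Since $\mathbb ET_j=40$, we have $\mathbb E|\Gamma_1/n-v_1|=O(r/n+nd/r^2)\to0$. Next,
$$\Gamma_2/\nu=F(Qc^2)+2F\big(c(u-c)\big)+F\big((u-c)^2/Q\big).$$
Replacing $Q$ by $\pi$ gives $v_2$. Thus $|\Gamma_2/n-v_2|\le o(1)(1+v)$, with a deterministic $o(1)$. Finally, $\|h\|_\infty/\sqrt n=O(\sqrt n/m)\to0$.

Condition first on $(\mathcal J,Z)$, which fixes $U_1$, and apply the second bound of Lemma 1. Then apply the first bound. This proves the convergence.

Now take $t=s/\sqrt{1+v}$. The characteristic function of $U/\sqrt{n(1+v)}$ at $s$ has real part at least $e^{-s^2/2}-o(1)$, which implies tightness. □

### A.3 Proof of Theorem 1

Let $\mathcal J$ be generated by $\mathcal J_K$ and all calibration folds. Given $\mathcal J$, the rates and masked documents of different cells are independent.

*Post-treatment cells.* In cell $(i,T)$, definition (2) gives $\widehat\mu_i(\widehat g)-F_{iT}\widehat g=U_i/\nu_i$, where $U_i=U(\widehat g-c_0,\,c-c_0)$. Let $\bar g_j$ be the population mean of $\widehat g$ in bin $j$. Then
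$$F_{iT}(\widehat g-c)^2=s_i^2(\widehat g)+\sum_jF_{iT}(\text{bin }j)(c_j-\bar g_j)^2.$$
The calibration fold is independent of $\widehat g$. Given its count $n_j$ in bin $j$, the mean of $(c_j-\bar g_j)^2$ is at most $4/(n_j+1)$. Also $\mathbb E(n_j+1)^{-1}\le1/(rF_{iT}(\text{bin }j))$. The last sum therefore has mean at most $4d/r$.

Since $nd/(mr)\to0$ and $c_0-F_{iT}\widehat g\to_p0$, the quantity $v$ of Lemma 2 is
$$v_i=\sigma_i^2(\widehat g)+(K_{iT}/m_i-1)s_i^2(\widehat g)+o_p(1).\tag{3}$$
In particular, $U_i/\nu_i=O_p(m_i^{-1/2})=o_p(1)$.

*Pre-treatment cells.* Fix a cell of size $n$. Let $\bar\varphi$ be the conditional mean of $\varphi=\varphi_{it}$ given the bin. By martingale convergence, $F\|\varphi-\bar\varphi\|^2\to0$. We claim that
$$\sum_{k=1}^n\varphi(x_k)=\sum_j\bar\varphi_j(W_j+S_j)+o_p(\sqrt n).\tag{4}$$
The difference between the two sums consists of three mean-zero terms, each with second moment $o(n)$:

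- Restricting to the working sample contributes second moment $O(r+\sqrt n)$.
- Replacing $\varphi$ by $\bar\varphi$ contributes $\nu F\|\varphi-\bar\varphi\|^2$.
- The sum $\sum_j\bar\varphi_jS_j$ contributes $O(dn^2/r^2)$.

This proves (4). Multiplying its main term by $\mu(\widehat g)^\top$ gives $U_{it}=U(u,u)$, with the bounded $\mathcal J$-measurable function $u=\mu(\widehat g)^\top\bar\varphi$. The corresponding $v$ is $v_{it}=\mu(\widehat g)^\top\operatorname{Var}(\varphi_{it})\mu(\widehat g)+o(1)$.

*Combining cells.* The products $(\widehat w_i-w_i^0)U_i/\nu_i$ are $o_p(K^{-1/2})$. Hence (1) and (4) give
$$\sqrt K(\widehat\tau_{\widehat g}-\tau_{\widehat g})=\sum_i\frac{a_i\sqrt K}{\nu_i}U_i-\sum_{i,\,t<T}\frac{\sqrt K}{K_{it}}U_{it}+o_p(1).$$
The rate claim follows from Lemma 2 and (3).

Now suppose $V(\widehat g)^{-1}=O_p(1)$, and divide by $\sqrt{\Omega(\widehat g)}$. Each cell contributes a term $tU/\sqrt n$, where $t$ is $\mathcal J$-measurable and $t^2(1+v)=O_p(1)$. The sum of $t^2v$ over cells tends to one in probability. By Lemma 2 and conditional independence, the conditional characteristic function at any $s$ tends in probability to $e^{-s^2/2}$. The $o_p(1)$ remainder is conditionally negligible by Markov's inequality. The tower property passes the limit from $\mathcal J$ to $\mathcal J_K$.

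*Variance estimation.* Put $e_i=F_{iT}(\widehat g-c)^2$ and $\pi_i=m_i/K_{iT}$. Given $\mathcal J$ and the rates, $\widehat s_i^2$ has mean $e_i$ and variance at most $4e_i/(\nu_i\pi_i)$. Because $\pi_i\sqrt{\nu_i}\to\infty$,
$$(\widehat s_i^2-e_i)/\pi_i=o_p(1+e_i/\pi_i).$$
We showed above that $(e_i-s_i^2(\widehat g))/\pi_i=o_p(1)$. The estimates of $\sigma_i^2$, $\mu$ and $\Sigma$ have errors $o_p(1)$. If $a_i\ne0$, then $\widehat a_i/a_i\to_p1$. If $a_i=0$, then $\widehat a_i=0$ with probability tending to one. Therefore $\widehat\Omega-\Omega=o_p(1+\Omega)=o_p(\Omega)$. □

### A.4 Proof of Corollary 1

The identity follows by substitution, and $s_i^2\le\sigma_i^2$ by the law of total variance. For the last claim, fix $\epsilon>0$ and a finite set of $F_{iT}$-mass at least $1-\epsilon$. Eventually each bin contains at most one of its points. Every $|g|\le1$ then agrees on this set with a bin-constant function bounded by one. Hence $s_i^2(g)\le4\epsilon$. □

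## B Proofs for Section 4

### B.1 A Useful Lemma

A *sparse mask* has a partition and parameters $\Lambda\ge1$, $\epsilon\in(0,1]$ and an integer $D\ge1$. Put $q=1/(2\sqrt\Lambda)$. In each bin, independently draw $I_j\sim\text{Bernoulli}(\epsilon)$ and $Z_j\sim\text{Uniform}(0,1)$. Mask the working documents of bin $j$ at rate $qY_j$, where $Y_j=I_jZ_j$.

Let $G$ be the unique polynomial of degree at most $D$ such that
$$\int_0^1G(y)h(y)\,dy=\mathbb E\big[(1-qY_j)h'(Y_j)\big]\quad\text{for all polynomials }h\text{ of degree at most }D.\tag{5}$$
Define the correction $S_j=I_jG(Z_j)/(\epsilon q)$. The notation $W_j,R_j,\lambda_j,\mathcal J$ is as in Appendix A.1.

**Lemma 3** (Extrapolation from a sparse mask)**.** *Let $\mathcal I$ be a deterministic set of bins with $\lambda_j\le\Lambda$. For $\mathcal J$-measurable $c_j\in[-1,1]$ and an absolute constant $C$,*
$$\mathbb E\Big|\sum_{j\in\mathcal I}c_j(W_j+S_j-\lambda_j)\Big|\le\Big(\nu+\frac{64D^6|\mathcal I|\Lambda}\epsilon\Big)^{1/2}+C|\mathcal I|\sqrt\Lambda\,D^32^{-D}.$$

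*Proof.* For polynomials of degree at most $D$ on $[0,1]$, Markov's polynomial inequality gives $\|h'\|_\infty\le2D^2\|h\|_\infty$. Expansion in Legendre polynomials gives $\|h\|_\infty\le(D+1)\|h\|_2$. Taking $h=G$ in (5) yields $\|G\|_2\le4D^3$. Hence $\mathbb ES_j^2\le64D^6\Lambda/\epsilon$.

Put $X_j=W_j+S_j-\lambda_j$. Given $\mathcal J$, the $X_j$ are independent, with means $b_j=\mathbb E[X_j\mid R_j]$. Since $W_j$ and $S_j$ are independent,
$$\mathbb E\Big(\sum_{j\in\mathcal I}c_j(X_j-b_j)\Big)^2\le\sum_{j\in\mathcal I}\mathbb EX_j^2=\sum_{j\in\mathcal I}(\lambda_j+\mathbb ES_j^2).$$
This gives the first term of the bound.

For the second, note that $\mathbb E|b_j|=\mathbb E[X_ju(R_j)]$ for some function $|u|\le1$. Let $h(y)$ be the mean of $u$ under $\text{Poisson}(\lambda_j(1-qy))$. Given $Y_j$, the masked count is independent of $R_j$ and has mean $\lambda_jqY_j$. Differentiating the Poisson probabilities gives
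$$\mathbb E\big[(R_j-\lambda_j(1-qY_j))u(R_j)\mid Y_j\big]=-(1-qY_j)h'(Y_j)/q.$$
Therefore
$$\mathbb E|b_j|=\frac1q\Big(\int_0^1Gh-\mathbb E[(1-qY_j)h'(Y_j)]\Big).\tag{6}$$

With $R\sim\text{Poisson}(\lambda_j)$, we have $h(y)=\mathbb E[u(R)e^{\lambda_jqy}(1-qy)^R]$. This is an entire function. For complex $y$, Cauchy–Schwarz gives $|h(y)|^2\le e^{\lambda_jq^2|y|^2}\le e^{|y|^2/4}$. By Cauchy's estimate on $|y|=4$, the $k$th Taylor coefficient of $h$ is at most $e^24^{-k}$ in modulus.

The Taylor remainder after degree $D$ and its derivative are thus $O(2^{-D})$ on $[0,1]$. By (5), only this remainder contributes to (6). Hence $\mathbb E|b_j|\le C\sqrt\Lambda D^32^{-D}$. □

### B.2 Proof of Theorem 2(a)

*Decomposition.* The level-$l$ bins are the nonempty preimages under $\mathcal E$ of the dyadic cubes of side $2^{-l}$. There are at most $2^{lp}$ of them. Fix a representative document in each bin, and let $g_l(x)$ be the value of $g$ at the representative of the level-$l$ bin of $x$. Put
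$$l_0=\lceil(8/\beta)\log_2\log K\rceil,\qquad l_1=\lfloor(\log_2K)/p\rfloor.$$
Write
$$g=g^\circ+\sum_{l_0<l\le l_1}\Delta_l,\qquad\Delta_l=g_l-g_{l-1},\qquad g^\circ=g_{l_0}+(g-g_{l_1}).$$
The function $\Delta_l$ is constant on level-$l$ bins. For $g\in\mathcal G_\beta$,
$$\|\Delta_l\|_\infty\le2\cdot2^{-l\beta},\qquad\|g-g^\circ\|_\infty\le2^{-l_0\beta},\qquad\|g-g_{l_1}\|_\infty\le2K^{-\beta/p}.\tag{7}$$

*Design.* In a cell of size $n$, put $\ell=\log n$. Run the masked split of Section 3.1 on the level-$l_0$ bins, with $r=\lceil n^\gamma\ell^{17}\rceil$ and $m=\lceil n^\gamma\ell^{18}\rceil$. Call this the *base mask*.

Assumption MS holds. Indeed, $\sqrt{nd}\lesssim\sqrt n\,\ell^{4p/\beta}$, and either $4p/\beta\le16$ or $\gamma>1/2$.

In each post-treatment cell, also apply independent sparse masks to the same working sample. There is one for each $l_0<l\le l_1$ and each $0\le k\le\lceil\log_2n\rceil$. Mask $(l,k)$ uses the level-$l$ bins and
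$$\Lambda_k=2^k\ell^6,\qquad D=\lceil\log_2n\rceil,\qquad\epsilon_k=\min\{1,\,2r\sqrt{\Lambda_k}/n\}.$$
A working document enters the discovery fold only if no mask selects it.

There are $O(\ell^2)$ sparse masks, and each selects at most $r$ documents on average. The total withheld is therefore $O_p(n^\gamma\ell^{19})$. If it would exceed $n^\gamma\ell^{20}$, release the entire cell. This event has vanishing probability, and we ignore it as in Appendix A.1.

*Estimator.* Let $R^{\rm disc}_{lj}$ be the discovery count in level-$l$ bin $j$. Let $k(l,j)$ be the least $k$ with $\Lambda_k\ge4R^{\rm disc}_{lj}$, or the largest available $k$ if there is none. Estimate $F_{iT}(\widehat g-\widehat g^\circ)$ by
$$E_i=\frac1\nu\sum_{l_0<l\le l_1}\sum_j\Delta_{lj}\big(W_{lj}+S_j^{(l,k(l,j))}\big),$$
where $\Delta_{lj}$ is the value on bin $j$ of the increment $\Delta_l$ of $\widehat g$. Set
$$\widetilde\tau=\widehat\tau_{\widehat g^\circ}+\sum_i\widehat a_iE_i,$$
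where $\widehat\tau_{\widehat g^\circ}$ is the estimator of Section 3, computed from the base mask alone.

*Reduction to one mask.* Fix any one mask. The discovery fold can be generated from the documents that this mask leaves unmasked, by further thinning with independent randomness. We may regard that thinning as part of the algorithm. Consequently Theorem 1 applies to the base mask, and Lemma 3 applies to each sparse mask.

*Choice of scale.* Each sparse rate is at most $1/(2\ell^3)$, and the base rates are $o(1)$. So for large $n$, given all rates, $R^{\rm disc}_{lj}$ is Poisson with mean in $[3\lambda_{lj}/4,\lambda_{lj}]$. There are at most $2n$ bins over all levels. By Chernoff bounds, with probability at least $1-4ne^{-c\ell^6}$ for some $c>0$, every bin satisfies
$$\lambda_{lj}\le\max\{4R^{\rm disc}_{lj},\ell^6\},\qquad R^{\rm disc}_{lj}\le2\lambda_{lj}+\ell^6.$$
On this event, $k(l,j)=k$ implies that $j$ belongs to the deterministic set
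$$\mathcal I_{lk}=\{j:\lambda_{lj}\le\Lambda_k\le16(\lambda_{lj}+\ell^6)\}.$$

*Error from the fine levels.* By the definition of $\mathcal I_{lk}$,
$$|\mathcal I_{lk}|\Lambda_k\le32n\ell^6,\qquad|\mathcal I_{lk}|\sqrt{\Lambda_k}\le\ell^3\sqrt{32n2^{lp}}.$$
Also $1/\epsilon_k\le1+n/(2r\sqrt{\Lambda_k})$. The bound in Lemma 3 is therefore at most a constant times
$$\sqrt n\,\ell^6\big(1+2^{lp/4}n^{1/4}r^{-1/2}\big).$$

Apply it with $c_j=2^{l\beta-1}\Delta_{lj}\mathbf 1\{k(l,j)=k\}$, and sum over $k$ and $l$. For $l\le l_1$, we have $2^{l(p/4-\beta)}n^{1/4}\le n^{\gamma/2}$. It follows that
$$\sqrt n\,\big|E_i-F_{iT}(\widehat g-\widehat g^\circ)\big|=O_p\big(\ell^72^{-l_0\beta}+\ell^8(n^\gamma/r)^{1/2}\big)=o_p(1).$$

*Conclusion.* By (1) and (7), $(\widehat w-w^0)^\top\mu(\widehat g-\widehat g^\circ)=o_p(K^{-1/2})$. Hence
$$\widetilde\tau-\tau_{\widehat g}=\widehat\tau_{\widehat g^\circ}-\tau_{\widehat g^\circ}+o_p(K^{-1/2}).$$
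By (7), $s_i^2(\widehat g^\circ)\le4K^{-2\beta/p}=o(m_i/K)$ and $V(\widehat g^\circ)=V(\widehat g)+o(1)$. Thus $\Omega(\widehat g^\circ)=V(\widehat g)+o(1)$. Theorem 1, applied to $\widehat g^\circ/2$, proves all the claims, with $\widehat\Omega(\widehat g^\circ)$ as the variance estimator. □

### B.3 Proof of Theorem 2(b)

Put $n=K_{NT}\asymp K$, and assume without loss of generality that $m\ge1$. We may treat $P_0$ as known, so that the target is $P_1\widehat g$. We bound the error probability averaged over a prior on distributions and algorithms.

*Construction.* For an integer $d\le n$ chosen below, pick documents $x_j^\pm$, $j=1,\dots,d$, whose embeddings are separated by a constant times $d^{-1/p}$. Let $A=cd^{-\beta/p}$ for a small constant $c$. For each $s\in\{\pm1\}^d$, the values $g(x_j^\pm)=\pm As_j$ extend to a member of $\mathcal G_\beta$, by McShane's extension formula and truncation. Fix one extension for each $s$.

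Let $\delta=\sqrt{d/n}/20$. Draw independent fair signs $\xi_j$, and set $P_1(x_j^\pm)=(1\pm\delta\xi_j)/(2d)$. Then
$$P_1g=\frac{A\delta}d\sum_js_j\xi_j.$$

Let $Y_j$ be the sample count of $x_j^+$ minus that of $x_j^-$. Let $Y_j'$ be the same difference in the discovery fold, so that $\sum_j|Y_j-Y_j'|\le m$. Put $e(y)=\tanh(y\operatorname{artanh}\delta)$, which is $2\delta$-Lipschitz. Given the sample and the design, the $\xi_j$ are independent with means $e(Y_j)$.

Let $t_0=\frac18\min\{1,(\delta m)^{-1/2}\}$, and draw $t=\pm t_0$ with equal probabilities. The algorithm draws independent signs $s_j$ with means $t(\xi_j-e(Y_j'))/2$ and returns the corresponding function. For each fixed $(\xi,t)$, it satisfies Assumption SG.

*The sign of $t$ cannot be recovered.* Condition on the sample and the design. Given $t$, the pairs $(\xi_j,s_j)$ are independent over $j$. The mean of $s_j$ is $t\rho_j$, where $\rho_j=(e(Y_j)-e(Y_j'))/2$. Moreover,
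$$\sum_j\rho_j^2\le\sum_j|\rho_j|\le\delta m.$$
The Kullback–Leibler divergence between the two laws of $s$ is thus at most $4t_0^2\delta m\le1/16$. By Pinsker's inequality, every guess of the sign of $t$ errs with probability at least $3/8$.

*An accurate estimate would recover it.* Up to a quantity known to the estimator, $P_1\widehat g$ equals $(A\delta/d)X$, where $X=\sum_js_j(\xi_j-e(Y_j))$. Given the sample, the design and $t$, the variable $X$ has variance at most $d$ and mean
$$\frac t2\sum_j\big(1-e(Y_j)^2\big).$$
We have $\mathbb Ee(Y_j)^2\le4\delta^2\{n/d+(n\delta/d)^2\}<1/80$. By Markov's inequality, the last sum is at least $d/2$ with probability at least $39/40$.

Suppose $t_0\sqrt d\to\infty$. By Chebyshev's inequality, $X$ then has the sign of $t$ and exceeds $t_0d/8$ in absolute value, with probability at least $39/40-o(1)$. On that event, any estimate of $X$ with error below $t_0d/8$ reveals the sign of $t$. Hence
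$$\liminf\Pr\big(|\widetilde\tau-\tau_{\widehat g}|\ge A\delta t_0/8\big)\ge3/8-1/40>1/3.$$

*Choice of $d$.* We have
$$\sqrt nA\delta t_0\asymp d^{1/2-\beta/p}\min\big\{1,(m\sqrt{d/n})^{-1/2}\big\}.$$
If $\gamma=1/2$, take $d=\lfloor n/m^2\rfloor\to\infty$. The expression diverges because $\beta<p/2$. If $\gamma>1/2$, take $d=n$. The expression is then of order $(n^\gamma/m)^{1/2}\to\infty$.

In both cases $t_0\sqrt d\to\infty$. For each $K$, some $(\xi,t)$ has error probability at least the average, which proves the claim. □

## C Proofs for Section 5

### C.1 Useful Lemmas

We use these standard properties of the Airy function. It solves $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$ and is positive on $(-\zeta,\infty)$. As $x\to\infty$, both $\mathrm{Ai}$ and $\mathrm{Ai}'$ decay faster than exponentially, and $\mathrm{Ai}'(x)/\mathrm{Ai}(x)\sim-\sqrt x$.

**Lemma 4** (The Airy density)**.** *The density $f_*(z)\propto\mathrm{Ai}(2\zeta z/3-\zeta)^2$ on $(0,\infty)$ is admissible, has mean one, and satisfies $I(f_*)=C_*$.*

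*Proof.* Write $A=\mathrm{Ai}$. Differentiation shows that $A^2$, $3xA^2$ and $3A'^2$ have the respective antiderivatives
$$xA^2-A'^2,\qquad x^2A^2-xA'^2+AA',\qquad2AA'+xA'^2-x^2A^2.$$
The first gives $A'^2-AA''=\int_x^\infty A^2\ge0$, so $A$ is log-concave on $(-\zeta,\infty)$.

Now evaluate all three at $-\zeta$. The density proportional to $A(y-\zeta)^2$ on $y>0$ has mean $2\zeta/3$ and Fisher information $4\zeta/3$. Rescaling to mean one gives information $(4\zeta/3)(2\zeta/3)^2=C_*$. The endpoint conditions follow from $A(-\zeta)=0$ and the decay at infinity. □

**Lemma 5** (A test function for all designs)**.** *For every $M,\delta>0$ there is a bounded Lipschitz function $u$ with the following property. For standard normal $Z$ and all $y\ge0$,*
$$2\,\mathbb E[Zu(Z+y)]-\big(\mathbb Eu(Z+y)\big)^2\ge\frac{C_*}{M^2}\Big(3-\frac{2y}M\Big)-\delta.$$

*Proof.* Every real trigonometric polynomial $v$ can be written as $v(y)=\mathbb Eu(Z+y)$ for another such polynomial $u$: multiply the coefficient at frequency $\omega$ by $e^{\omega^2/2}$. Then $v'(y)=\mathbb E[Zu(Z+y)]$. It therefore suffices to find a trigonometric polynomial $v$ for which $2v'-v^2$ satisfies the bound.

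Let $\vartheta=2\zeta/(3M)$ and $0<\zeta'<\zeta$. Put $\psi(y)=\mathrm{Ai}(\vartheta y-\zeta')$ and $v_0=-2\psi'/\psi$. On $[0,\infty)$,
$$2v_0'-v_0^2=-4\psi''/\psi=4\vartheta^2(\zeta'-\vartheta y)=:L(y).$$
As $\zeta'\uparrow\zeta$, the function $L$ converges uniformly to $(C_*/M^2)(3-2y/M)$.

Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[0,1]$ and zero on $[2,\infty)$. For $Y\ge\zeta'/\vartheta$, put $v_1(y)=\chi(y/Y)v_0(y)$. With $\chi$ and $\chi'$ evaluated at $y/Y$,
$$2v_1'-v_1^2=\chi L+(\chi-\chi^2)v_0^2+2\chi'v_0/Y\ge L-O(Y^{-1/2}).$$
Here we used that $L\le0$ wherever $\chi<1$, and that $v_0(y)=O(\sqrt y)$ at infinity.

Extend $v_1$ to a $C^1$ function supported on $[-1,2Y]$. Repeat it with a period $\Pi>2Y+1$ so large that $L(\Pi-1)\le-2\|v_1'\|_\infty-\|v_1\|_\infty^2$. The inequality then still holds on all of $[0,\infty)$.

The Fejér means of this periodic function converge to it in $C^1$. Choose $\zeta'$ near $\zeta$, then $Y$ large, and then a Fejér mean of high order. □

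### C.2 Proof of Theorem 3: Upper Bound

*Design.* Use the masked split with
$$f=f_*,\qquad\theta_0=0,\qquad r=\lceil\sqrt n\,d^{1/4}\rceil,\qquad\eta=(1-d^{-1/8})m/n.$$
Estimate $P_1\widehat g$ by $\nu^{-1}\sum_j\widehat g_j(W_j+S_j)$. Consider any sequence of distributions and algorithms in the class.

Since the bin masses are at most $d^{-1/2}$, we have $\nu^{-1}\sum_j\lambda_jZ_j=1+O_p(d^{-1/4})$. The number withheld is at most
$$2r+\eta\sum_j\lambda_jZ_j+O_p(\sqrt n)\le m\big(1-d^{-1/8}+O_p(d^{-1/4})\big).$$
This is at most $m$ with probability tending to one. Otherwise, release the entire cell.

*Error.* The error is $(U_1+U_2)/\nu$, with $u=c=\widehat g$. The second term is negligible, because $\mathbb EU_2^2\le\nu\eta=o(n)$. For the first, put
$$v=\frac1n\sum_j\widehat g_j^2\big(\lambda_j+\mathbb E[T_j\mid\mathcal J]/\eta^2\big).$$
The $T_j$ are independent given $\mathcal J$. Truncating them at any level $y$ gives
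$$\mathbb E|\Gamma_1/n-v|\le\eta+\frac{y\sqrt d+2d\,\mathbb E[T_1\mathbf 1\{T_1>y\}]}{n\eta^2}.$$
Since $n\eta^2/d\to M^2$ and $y$ is arbitrary, the left side tends to zero. By Lemma 1, $\mathbb Ee^{\mathrm isU_1/\sqrt n}-\mathbb Ee^{-s^2v/2}\to0$ for every $s$.

Because $T_j\ge0$ and $|\widehat g_j|\le1$,
$$v\le1+\frac1{n\eta^2}\,\mathbb E\Big[\sum_jT_j\,\Big|\,\mathcal J\Big]\to_p1+C_*/M^2.$$
The limit follows from the $L^1$ law of large numbers and Lemma 4. Every subsequential limit of $U_1/\sqrt n$ is therefore a mixture of centered normals with variances at most $1+C_*/M^2$. This proves the upper bound. □

### C.3 Proof of Theorem 3: Lower Bound

Fix any designs and estimators. Fix $\delta,\omega>0$, and take $u$ from Lemma 5. Put $\lambda=n/d$, $\alpha=\sqrt\lambda$ and $n'=n+d\alpha$.

*Prior.* Support $P_1$ on one document per bin, with masses $(p_j)\sim\text{Dirichlet}(\alpha,\dots,\alpha)$. For $\alpha\ge1$, the prior probability that some mass exceeds $d^{-1/2}$ is at most $d^{3/2}\sum_j\mathbb Ep_j^3\le6d^{-1/2}\to0$.

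Let $n_j$ be the sample count in bin $j$, of which $H_j$ are withheld. Put $k_j=\alpha+n_j$ and $y_j=H_j/\sqrt\lambda$. Since $\mathbb En_j=\lambda$ and $\operatorname{Var}(n_j)\le\lambda(\lambda+\alpha)/\alpha$,
$$\frac1d\sum_j(k_j/\lambda-1)^2\to_p0,\qquad\frac1d\sum_jy_j\le M+o(1).\tag{8}$$
From now on we condition on the sample and on the randomization of the design and estimator. It suffices to prove the bound along any sequence of realizations for which (8) holds with ordinary convergence.

*Algorithm.* Draw $t\sim\mathcal N(0,\omega^2)$ as part of the prior. The algorithm draws an independent $G\sim\text{Gamma}(n',1)$. The posterior of $(p_j)$ is $\text{Dirichlet}(k_1,\dots,k_d)$, so the $Gp_j$ are independent $\text{Gamma}(k_j,1)$ variables.

Put $\varepsilon_j=(Gp_j-k_j)/\sqrt\lambda$. Then
$$\varepsilon_j+y_j=\frac{Gp_j-\alpha-(n_j-H_j)}{\sqrt\lambda}$$
depends on the sample only through the discovery fold. The algorithm returns independent signs $\widehat g_j=s_j$ with means $t\,u(\varepsilon_j+y_j)/\sqrt d$. It uses fair signs if $|t|\|u\|_\infty>\sqrt d$. For each fixed $(P_1,t)$, it satisfies Assumption SG.

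*Moments.* Define
$$A_j=\mathbb Eu(\varepsilon_j+y_j),\qquad B_j=\mathbb E[\varepsilon_ju(\varepsilon_j+y_j)],\qquad J=\frac1d\sum_jA_j^2,\qquad B=\frac1d\sum_jB_j.$$
When $k_j/\lambda\to1$, the variable $\varepsilon_j$ converges to a standard normal in quadratic Wasserstein distance. Since $u$ is bounded and Lipschitz, $A_j$ and $B_j$ then approach their Gaussian counterparts, uniformly in $y_j$.

By (8), this covers all but a vanishing fraction of the indices. The remaining indices contribute $o(1)$ to the averages, by Cauchy–Schwarz and $|B_j|\le\|u\|_\infty\sqrt{k_j/\lambda}$. Averaging Lemma 5 over $j$ and using (8) gives
$$2B-J\ge C_*/M^2-\delta-o(1).\tag{9}$$

*The target given the signs.* Fix $t$, and put $X=d^{-1/2}\sum_js_j\varepsilon_j$. Given $s$, the $\varepsilon_j$ are independent, and their laws are tilted by the factors
$$\frac{1+ts_ju(\varepsilon_j+y_j)/\sqrt d}{1+ts_jA_j/\sqrt d}=1+O(d^{-1/2}).$$
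Uniformly in $s$, the variable $X$ therefore has mean $tB+o(1)$ and variance $1+o(1)$. We also have $\mathbb E|\varepsilon_j|^3\lesssim(k_j/\lambda)^{3/2}$. By (8) and the Berry–Esseen theorem, the law of $X$ given $s$ is within $o(1)$ of $\mathcal N(tB,1)$ in Kolmogorov distance, uniformly in $s$.

Estimating $P_1\widehat g$ amounts to estimating $X$, because
$$\sqrt n\Big(P_1\widehat g-\sum_j\frac{s_jk_j}{n'}\Big)=\frac nGX+\sqrt n\Big(\frac{n'}G-1\Big)\sum_j\frac{s_jk_j}{n'}=X+o_p(1).$$
Here $G=n'+O_p(\sqrt n)$ and $n'/n\to1$. The sum $\sum_js_jk_j/n'$ is known to the estimator, and it has mean $O(d^{-1/2})$ and variance $O(1/d)$.

*Information in the signs.* Let $\mathbb E_0$ denote expectation over fair signs, and put $\Delta=d^{-1/2}\sum_js_jA_j$. For fixed $t$, the likelihood of $s$ relative to fair signs is
$$\prod_j\big(1+ts_jA_j/\sqrt d\big)=(1+o(1))\,e^{t\Delta-t^2J/2},$$
uniformly in $s$. Also $\mathbb E_0e^{t\Delta-t^2J/2}\le1$, since $\cosh z\le e^{z^2/2}$.

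Let $\Psi(z)=\Pr(|\mathcal N(0,1)-z|\le x)$. By dominated convergence in $t$, every estimate $\widehat X(s)$ satisfies
$$\Pr(|\widehat X-X|\le x)\le\mathbb E_0\int\Psi(\widehat X-tB)\,e^{t\Delta-t^2J/2}\,d\mathcal N(0,\omega^2)(t)+o(1).$$

After normalization, the measure in this integral is Gaussian with variance $1/(J+\omega^{-2})$. Its total mass has $\mathbb E_0$-expectation at most one. A normal distribution gives the most mass to an interval of fixed length when the interval is centered at its mean. Hence
$$\Pr(|\widehat X-X|\le x)\le\Pr\Big(\Big|\mathcal N\Big(0,\,1+\frac{B^2}{J+\omega^{-2}}\Big)\Big|\le x\Big)+o(1).$$

Finally, by (9),
$$\frac{B^2}{J+\omega^{-2}}\ge2B-J-\omega^{-2}\ge C_*/M^2-\delta-\omega^{-2}-o(1).$$
The resulting bound is continuous in $x$, so the $o_p(1)$ term in the linearization does not affect it. The worst-case error probability is at least the prior average, up to the vanishing prior mass outside the class. Letting $\delta\to0$ and $\omega\to\infty$ proves the lower bound. □
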